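# General Transportability with Few Hidden States – A Sharp Threshold for Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Correa, and Bareinboim (2020) characterized when a conditional causal effect is determined by observations and experiments from heterogeneous domains. Their counterexamples need variables with exponentially many states in the number of experiments. They therefore leave open whether an investigator who knows the state spaces to be small can do better. In this paper, we show that the characterization survives when each observed variable has any prescribed number of values, at least three, and the confounders have only linearly many states. For a graphical obstruction of width $k$, which exceeds the number of datasets by at most one, $\lceil k/2\rceil+1$ states suffice for unconditional effects and twice as many for conditional effects. The first bound is exactly optimal. With one state fewer, an effect can be determined in every positive model although do-calculus cannot derive it. Finally, we prove that deciding transportability below the threshold is NP-hard.

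## 1 Introduction

Scientists who combine studies often know more about a hidden common cause than that it exists. An unrecorded genotype may have three values, and a batch effect may come from a handful of batches. The recorded variables have known ranges as well. When a theorem says that the available studies cannot determine an effect, one wants to know whether the verdict applies to systems of this size.

For unrestricted state spaces the theory is well developed. Pearl (1995) introduced do-calculus, and identification from one observational distribution was later characterized through c-components and hedges (Tian and Pearl 2002; Huang and Valtorta 2006; Shpitser and Pearl 2006a; 2006b). These results were extended to several domains (Bareinboim and Pearl 2014) and to arbitrary collections of experiments (Lee, Correa, and Bareinboim 2019). Lee, Correa, and Bareinboim (2020), henceforth LCB, unified them as *g-transportability*. They gave a necessary and sufficient graphical criterion and a complete algorithm, and deduced the completeness of do-calculus. Kivva et al. (2022) and Kivva, Etesami, and Kiyavash (2023) observed that the counterexamples should be positive, and constructed positive ones.

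These proofs for multiple experiments give each hedge its own coordinate. A variable or confounder shared by $k$ hedges then takes $2^k$ values or more. Bounds on hidden state spaces are known to help identification when combined with rank or genericity conditions (Kuroki and Pearl 2014; Allman et al. 2015). We ask when a bound helps by itself.

Our contributions are the following. (1) We strengthen the completeness theorem of LCB so that it holds for positive models with ternary observed variables and confounders of linear size. (2) We determine the exact number of hidden states at which completeness begins for unconditional effects, and determine it within a factor of two for conditional effects. (3) We show that below this threshold do-calculus is incomplete and the decision problem is NP-hard.

### 1.1 Preliminaries

A causal diagram $\mathcal G$ on $\mathbf V$ has directed and bidirected edges and no directed cycle. We write $\mathcal G[\mathbf A]$ for an induced subgraph and $\mathcal G\setminus\mathbf X$ for $\mathcal G[\mathbf V\setminus\mathbf X]$. Ancestor sets $An(\cdot)$ include their argument. A set $\mathbf A$ is *c-connected* if the bidirected edges of $\mathcal G[\mathbf A]$ connect it. The maximal c-connected sets are the *c-components*.

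Each $V\in\mathbf V$ has a fixed finite state space $\mathfrak X_V=\{1,\dots,n_V\}$. **Unless stated otherwise, $n_V\ge3$.** Each bidirected edge $e$ stands for a confounder $U_e$ that affects only the two endpoints of $e$. The confounders are independent, and the private noise of each variable is unrestricted. A structural causal model is thus described by the laws of the confounders and by kernels $P(v\mid\mathbf{pa}_V,\mathbf u_V)$. For $\mathbf A\subseteq\mathbf V$, let

$$Q[\mathbf A](\mathbf v)=P_{\mathbf v\setminus\mathbf a}(\mathbf a)=\mathbb E\prod_{V\in\mathbf A}P(v\mid\mathbf{pa}_V,\mathbf U_V).$$

A model is *positive* if $P(\mathbf v)>0$ for all $\mathbf v$. Every $Q[\mathbf A]$ is then positive, because $Q[\mathbf A]\ge Q[\mathbf V]$. Full proofs of our results are in the appendices.

## 2 Towards Transportability with Bounded Confounders

We adopt the setting of LCB. There are domains $\pi^i$ with a common diagram $\mathcal G$, one of which is the target $\pi^*$. Each has a discrepancy set $\Delta^i\subseteq\mathbf V$, with $\Delta^*=\emptyset$. If $V\notin\Delta^i$, then the mechanism of $V$ and the laws of its confounders are the same in $\pi^i$ and $\pi^*$. A *study* $(i,\mathbf Z)$ provides $P^i_{\mathbf z}$ for all $\mathbf z$, that is, $Q^i[\mathbf V\setminus\mathbf Z]$. The number of studies is $z$.

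**Definition 1 ($d$-Transportability).** For disjoint $\mathbf X,\mathbf Y,\mathbf W$, the effect $P^*_{\mathbf x}(\mathbf y|\mathbf w)$ is *$d$-transportable* if it is uniquely determined by the studies among all compatible collections of positive models that have the given observed state spaces and at most $d$ states per confounder.

Removing the restrictions on state spaces gives g-transportability for positive models. A g-transportable effect is therefore $d$-transportable for every $d$. Our subject is the converse.

Rule 2 of do-calculus lets us move variables from $\mathbf W$ to $\mathbf X$ until each remaining $W\in\mathbf W$ has a backdoor path to $\mathbf Y$ in $\mathcal G\setminus\mathbf X$ that is active given $\mathbf W\setminus\{W\}$ (Shpitser and Pearl 2006a). This preserves the value of the query in every positive model. Following LCB, we assume that the query is *conditionally minimal* in this sense. We put $\mathbf D=An(\mathbf Y\cup\mathbf W)_{\mathcal G\setminus\mathbf X}$.

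**Definition 2 (Hull).** Let $\mathbf C$ be c-connected. A set $\mathbf F\supseteq\mathbf C$ is *$\mathbf C$-rooted* if it is c-connected and each of its vertices has a directed path to $\mathbf C$ in $\mathcal G[\mathbf F]$. Unions of such sets are $\mathbf C$-rooted, so every $\mathbf A\supseteq\mathbf C$ contains a largest one, denoted $\mathrm{hull}_{\mathbf A}(\mathbf C)$.

**Definition 3 (Obstruction and Width).** A c-component $\mathbf C$ of $\mathcal G[\mathbf D]$ is *obstructed* if every study $(i,\mathbf Z)$ satisfies (a) $\Delta^i\cap\mathbf C\ne\emptyset$, (b) $\mathbf Z\cap\mathbf C\ne\emptyset$, or (c) $\mathrm{hull}_{\mathbf V\setminus\mathbf Z}(\mathbf C)\ne\mathbf C$. Its *thicket* $\mathbb F$ consists of $\mathbf C$ and the distinct hulls of the studies that satisfy neither (a) nor (b). Its *width* is the number of members of $\mathbb F$ with at least two vertices.

This is the s-thicket of LCB, phrased with maximal vertex sets instead of minimal subgraphs. The width is at most $z+1$. The following soundness statement is known (Tian 2002; LCB, Thm. 3 and Cor. 3).

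**Lemma 1.** *If $\mathbf C$ is c-connected, $\mathbf C\cap(\Delta^i\cup\mathbf Z)=\emptyset$ and $\mathrm{hull}_{\mathbf V\setminus\mathbf Z}(\mathbf C)=\mathbf C$, then the ID algorithm computes $Q^*[\mathbf C]$ from study $(i,\mathbf Z)$. If no c-component of $\mathcal G[\mathbf D]$ is obstructed, the query is g-transportable by a do-calculus derivation, which normalizes*

$$P^*_{\mathbf x}(\mathbf y,\mathbf w)=\sum_{\mathbf d\setminus(\mathbf y\cup\mathbf w)}\ \prod_{\mathbf C}Q^*[\mathbf C].\tag{1}$$

*The product is over the c-components of $\mathcal G[\mathbf D]$.*

Our running example is a family of single-domain instances $\mathcal I_\Gamma$. Let $\Gamma$ be a simple undirected graph on $\{1,\dots,k\}$, and let $I(s)$ consist of the vertex $s$ and its incident edges. The variables are $H,M,Y$, a variable $J_s$ for each vertex $s$, and a variable $L_x$ for each vertex or edge $x$. The diagram is

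$$H\to L_x\to M\to Y,\qquad J_s\to Y,\qquad H\leftrightarrow V\ \text{ for every }V\ne H.$$

Study $s$ intervenes on all variables outside

$$\mathbf A_s=\{H,M,Y,J_s\}\cup\{L_x:x\in I(s)\}.$$

The query is $P_{m,\mathbf j}(y)=Q[Y]$. Each $\mathbf A_s$ is $\{Y\}$-rooted, so $\{Y\}$ is obstructed, with width $k=z$.

## 3 A Graphical Criterion for Non-$d$-transportability

We treat unconditional effects first (Sec. 3.1) and conditional effects next (Sec. 3.2). We then show that the bounds are tight (Sec. 3.3).

### 3.1 Unconditional Interventional Distributions

**Theorem 1.** *If $P^*_{\mathbf x}(\mathbf y)$ has an obstructed component of width $k$, then it is not $d$-transportable for any $d\ge\lceil k/2\rceil+1$.*

*Proof sketch.* Each member of the thicket carries a small perturbation, which is visible only when none of its vertices is intervened on. All the perturbations have the same observable form, and their weights make them cancel in every study. They are kept apart by orthogonal functions of the confounders, so each costs one extra state rather than one extra bit. Only the difference between the two models matters, so each model carries half of them. ∎

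### 3.2 Conditional Interventional Distributions

**Theorem 2.** *If a conditionally minimal query $P^*_{\mathbf x}(\mathbf y|\mathbf w)$ has an obstructed component of width $k$, then it is not $d$-transportable for any $d\ge2\lceil k/2\rceil+2$.*

*Proof sketch.* The perturbation must now survive division by $P^*_{\mathbf x}(\mathbf w)$. It does so when added to a suitable base model with binary confounders, which doubles the number of states. ∎

Combining these theorems with Lemma 1 and $k\le z+1$ gives a statement that is uniform over all diagrams.

**Corollary 1.** *Suppose that $d\ge z+4$, or that $\mathbf W=\emptyset$ and $d\ge\lfloor z/2\rfloor+2$. Then the query is $d$-transportable if and only if no component is obstructed, and hence if and only if it is g-transportable.*

Binary observed variables can be accommodated at a higher cost.

**Proposition 1.** *If $n_V=2$ is allowed, Theorems 1 and 2 hold with $2^{|\mathbf V|}\lceil k/2\rceil$ in place of $\lceil k/2\rceil$.*

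### 3.3 Optimality of the Threshold

**Theorem 3.** *Consider the instance $\mathcal I_\Gamma$.*

*(i) If $\Gamma$ has an independent set of size $2d-1$, the query is $d$-transportable. Only the confounder of $H\leftrightarrow M$ needs to be bounded.*

*(ii) If $d\ge3$ and $\Gamma$ has no such set, the query is not $d$-transportable.*

*Proof sketch.* Two models that agree on the studies give orthogonality relations in a space of dimension at most $2d$. If they disagree on the query, each vertex of an independent set uses up a dimension, which gives (i). For (ii), we confine the perturbations so that the studies needing cancellation at any one value of the $L_x$ form an independent set. ∎

Part (i) requires no rank or genericity condition. Taking $\Gamma$ without edges yields the following.

**Corollary 2.** *For every $k\ge1$, there is an unconditional query with $k$ studies and an obstructed component of width $k$ that is $\lceil k/2\rceil$-transportable. Hence Theorem 1 is optimal for every $k$, and Theorem 2 is optimal within a factor of two.*

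For example, when $\Gamma$ consists of three isolated vertices, the effect is determined if the confounder of $H\leftrightarrow M$ is binary. It is not determined if the confounders may be ternary.

## 4 A Sound and Complete Algorithm above the Threshold

Algorithm 1 follows the decomposition used by the GTR algorithm of LCB. It also records widths, so that it can certify failure under the given bound.

**Algorithm 1** BTR (bounded transportability)

1. Make the query conditionally minimal by Rule 2, and compute $\mathbf D$.
2. For each c-component $\mathbf C$ of $\mathcal G[\mathbf D]$ and each study with $\mathbf C\cap(\Delta^i\cup\mathbf Z)=\emptyset$, compute $\mathrm{hull}_{\mathbf V\setminus\mathbf Z}(\mathbf C)$.
3. If no component is obstructed, **return** the formula of Lemma 1.
4. Let $k$ be the least width of an obstructed component. Put $d_0=\lceil k/2\rceil+1$, doubled if $\mathbf W\ne\emptyset$.
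5. If $d\ge d_0$, **return** FAIL. Otherwise **return** UNDECIDED.

The verdict takes time $O(|\mathbf V|^4(z+1))$ (Appendix A.4).

**Theorem 4.** *Every formula returned by BTR is correct, and FAIL implies that the query is not $d$-transportable. Under the bounds of Corollary 1, BTR is complete.*

*Proof.* Line 3 is justified by Lemma 1, and FAIL by Theorems 1 and 2. Since $k\le z+1$, the bounds of Corollary 1 exclude UNDECIDED. ∎

**Corollary 3.** *Do-calculus is complete for $d$-transportability under the bounds of Corollary 1. It is incomplete for instances with $z$ studies whenever $d\le\lceil z/2\rceil$.*

*Proof.* Completeness follows from Corollary 1 and Lemma 1. A do-calculus derivation is valid for confounders of any size, so by Theorem 1 none exists for the query of Corollary 2. ∎

The last branch of BTR cannot be resolved in polynomial time unless P = NP.

**Corollary 4.** *With $d$ part of the input, deciding $d$-transportability is NP-hard, even for one domain, ternary observed variables and an unconditional effect on a single outcome.*

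*Proof.* Deciding whether $\Gamma$ has an independent set of size $p$ is NP-hard (Karp 1972). By adding isolated vertices and increasing $p$ accordingly, we may assume $p=2d-1\ge5$. Apply Theorem 3. ∎

## 5 Conclusions

We showed that the graphical criterion for general transportability, its algorithm and do-calculus remain complete with ternary observed variables and confounders of linear size (Thms. 1, 2 and 4, Cor. 3). For unconditional effects, an obstruction of width $k$ guarantees non-$d$-transportability precisely when $k\le2d-2$ (Thm. 1, Cor. 2). Beyond that point, a bound on the confounders can itself identify an effect, and recognizing when it does is NP-hard (Cor. 4). We have not closed the factor of two for conditional effects, nor found the optimal bound for binary observed variables.

## A Appendices

### A.1 Relationships to Earlier Results

On $\mathcal I_\Gamma$, the parametrization of LCB gives $2^k$ states to $H$, to $M$ and to their confounder. Theorem 1 needs $3$, $3$ and $\lceil k/2\rceil+1$. General results that reduce hidden variables to finite ones (Rosset, Gisin, and Wolfe 2018; Zhang, Tian, and Bareinboim 2022) give bounds that grow with the joint observed state space. The bounds of Corollary 1 do not depend on the diagram at all. Kivva, Novik, and Kiyavash (2026) prove that do-calculus is incomplete when the inputs are arbitrary marginals. In our instances, every study records all the variables on which it does not intervene.

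Our construction borrows several ideas. Cancellation along a bidirected tree and a directed forest comes from Shpitser and Pearl (2006b). Superimposing hedges, and disabling a root in discrepant domains, come from LCB. Small centered perturbations of kernels were used by Evans (2018). The weights in Eq. (4) are the usual Möbius function of a poset. The savings here come from encoding hedges by orthogonal functions, sharing one observed function among them, and dividing them between the two models.

### A.2 Construction of a Counterexample

We write kernels as densities with respect to the uniform distribution, $K_V=n_VP(v\mid\mathbf{pa}_V,\mathbf u_V)$, and put

$$q_{\mathbf A}=\mathbb E\prod_{V\in\mathbf A}K_V=|\mathfrak X_{\mathbf A}|\,Q[\mathbf A].$$

A function is *centered at $V$* if its sum over $v$ vanishes for all values of its other arguments. On each $\mathfrak X_V$, define

$$\beta(v)=\mathbf 1_{v=1},\qquad\alpha(v)=\mathbf 1_{v=1}-\mathbf 1_{v=2},\qquad\varphi(v)=1-n_V\mathbf 1_{v=3}.$$

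The functions $\alpha$, $\varphi$ and $\alpha\varphi$ are centered, and $\varphi$ never vanishes. On a uniform space of $r+1$ points, we fix functions $\psi_1,\dots,\psi_r$ with $\mathbb E\psi_g=0$ and $\mathbb E\psi_g\psi_{g'}=\mathbf 1_{g=g'}$.

**Parametrizations for Gadgets.** Fix a *base model* with finite confounders, strictly positive densities $\kappa_V$, and $q^0_{\mathbf A}=\mathbb E\prod_{V\in\mathbf A}\kappa_V$. A *gadget* $g$ consists of a c-connected set $\mathbf F_g$ and functions $h^g_V$ for $V\in\mathbf F_g$. Each $h_V^g$ is centered at $V$ and depends only on $V$, its parents and its base confounders. The gadget is *large* if $|\mathbf F_g|\ge2$.

**Proposition 2.** *Take finitely many gadgets whose sets all contain $\mathbf C\ne\emptyset$, at most $r$ of them large. For all small $t>0$, there is a positive model, whose confounders have $r+1$ times as many states as those of the base, such that for every $\mathbf A$,*

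$$q_{\mathbf A}=q^0_{\mathbf A}+t\sum_{g:\ \mathbf F_g\subseteq\mathbf A}\mathbb E\Big[\prod_{V\in\mathbf F_g}h^g_V\prod_{V\in\mathbf A\setminus\mathbf F_g}\kappa_V\Big].\tag{2}$$

*If the density of one vertex of $\mathbf C$ is reset to its base density, then $q_{\mathbf A}=q^0_{\mathbf A}$ for every $\mathbf A$.*

*Proof.* Append to each confounder an independent coordinate $U'_e$, uniform on $r+1$ points. Give each large gadget its own function $\psi_g$. Choose a bidirected spanning tree $T_g$ of each $\mathbf F_g$, and set

$$K_V=\kappa_V+\sum_{g:\ V\in\mathbf F_g}t^{1/|\mathbf F_g|}\,h^g_V\prod_{e\in T_g,\ e\ni V}\psi_g(U'_e).$$

The added terms are centered, so $K_V$ is a strictly positive density for small $t$.

Expand $\prod_{V\in\mathbf A}K_V$. In each term, every vertex of $\mathbf A$ selects its base density or one gadget. Suppose $V$ selects $g$, and let $e\in T_g$ join $V$ to $V'$. Only $V$ and $V'$ read $U'_e$. The expectation over $U'_e$ is therefore $1$ if $V'$ lies in $\mathbf A$ and selects $g$, and $0$ otherwise.

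Since $T_g$ is connected, in a surviving term $g$ is selected by all of $\mathbf F_g$ or by no vertex. The sets $\mathbf F_g$ share a vertex, so at most one gadget is selected. This gives (2). After a reset, no gadget can be selected by all its vertices. ∎

**Parametrizations for the Base Model.** Fix a c-component $\mathbf C$ of $\mathcal G[\mathbf D]$. If $\mathbf W\ne\emptyset$, the bidirected edges of $\mathcal G[\mathbf D\setminus\mathbf C]$ get binary base confounders. All other base confounders, and all of them if $\mathbf W=\emptyset$, have one state. We take

$$\kappa_V=1+\alpha(v)\,r_V.$$

Here $r_V=0$ for $V\notin\mathbf D$. For $V\in\mathbf D$, $r_V$ is a table of real numbers indexed by the base confounders of $V$ and by the bits $\beta(v')$ of its parents in $\mathbf D$. The base is positive if all entries lie in $(-1,1)$. For $V\in\mathbf C$, define

$$\sigma_V=\alpha(v)\prod_{V'\in\mathbf D,\ V'\to V}\beta(v'),\qquad\sigma=\prod_{V\in\mathbf C}\sigma_V.$$

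Fix $\mathbf w=\mathbf 1$, and consider two vectors indexed by $\mathbf y$:

$$B(\mathbf y)=\frac1{|\mathfrak X_{\mathbf D}|}\sum_{\mathbf d\setminus(\mathbf y\cup\mathbf w)}q^0_{\mathbf D},\qquad N(\mathbf y)=\frac1{|\mathfrak X_{\mathbf D}|}\sum_{\mathbf d\setminus(\mathbf y\cup\mathbf w)}\sigma\,q^0_{\mathbf D\setminus\mathbf C}.$$

**Proposition 3.** *There is a positive base model for which $N$ is not a scalar multiple of $B$.*

*Proof.* For fixed confounder laws, $B$ and $N$ are polynomials in the table entries, and $N$ does not involve the tables of $\mathbf C$. We first allow arbitrary real entries.

The sum of $\kappa_V/n_V$ over the values with $\beta(v)=1$ is $p_V=(1+r_V)/n_V$. Over the other values it is $1-p_V$. Children read only bits, so the bits follow a binary Bayesian network with kernels $p_V$, which we may choose freely. The numbers $B(\mathbf 1)$ and $\sum_{\mathbf y}B(\mathbf y)$ are the probabilities in this network that all bits of $\mathbf Y\cup\mathbf W$, respectively $\mathbf W$, equal $1$.

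*Step 1: $N(\mathbf 1)$ is a nonzero polynomial, whatever the confounder laws.* For $V\in\mathbf D\setminus\mathbf C$, let $p_V$ be the product of the bits of its parents in $\mathbf D$. Group the sum defining $N(\mathbf 1)$ by bit configurations. In a configuration of nonzero weight, a vertex with bit $1$ has only parents with bit $1$ in $\mathbf D$. This holds by the choice of $p_V$ outside $\mathbf C$, and by the definition of $\sigma_V$ inside it. Every vertex of $\mathbf D$ is an ancestor of $\mathbf Y\cup\mathbf W$, so only the all-ones configuration contributes. Its weight is $\prod_{V\in\mathbf C}1/n_V\ne0$.

*Step 2: the case $\mathbf W=\emptyset$.* A nonzero polynomial does not vanish on an open cube, so some positive base has $N(\mathbf 1)\ne0$. Summing out the variables in reverse topological order gives $\sum_{\mathbf y}N(\mathbf y)=0$, because the $\sigma_V$ are centered. Since $\sum_{\mathbf y}B(\mathbf y)=1$, the claim follows.

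*Step 3: an active path when $\mathbf W\neq\emptyset$.* Pick $V\in\mathbf C$ and add a root $S\to V$. Follow a directed path in $\mathcal G[\mathbf D]$ from $V$ until it first meets $\mathbf Y\cup\mathbf W$. If it ends at some $W\in\mathbf W$, append the backdoor path given by conditional minimality, so that $W$ becomes a collider. The result is a walk from $S$ to $\mathbf Y$ whose colliders are ancestors of $\mathbf W$ and whose non-colliders lie outside $\mathbf W$. Its vertices other than $S$ belong to $\mathbf D$.

If the walk uses a bidirected edge inside $\mathbf C$, delete everything up to and including the last such edge, and attach $S$ instead to the first remaining vertex. The arrowhead at that vertex is preserved. Thus, for a suitable child of $S$ in $\mathbf C$, the root $S$ is d-connected to $\mathbf Y$ given $\mathbf W$ in the DAG on $\mathbf D$, $S$ and the binary base confounders.

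*Step 4: conclusion when $\mathbf W\neq\emptyset$.* Whenever sets are d-connected in a DAG, some binary Bayesian network on that DAG makes them conditionally dependent (Meek 1995). Take such a network, and relabel its values so that the dependence occurs at $\mathbf y=\mathbf 1$, $\mathbf w=\mathbf 1$. Fix its confounder laws. The two values of $S$ give two choices of the tables on $\mathbf C$, with common tables elsewhere. Their vectors $B',B''$ satisfy

$$B'(\mathbf 1)\sum_{\mathbf y}B''(\mathbf y)-B''(\mathbf 1)\sum_{\mathbf y}B'(\mathbf y)\ne0.$$

The left side is therefore a nonzero polynomial in all these tables. By Step 1, so is its product with $N(\mathbf 1)$. Choose entries in $(-1,1)$ at which this product is nonzero. We obtain two positive bases with linearly independent $B',B''$ and a common $N\ne0$. The vector $N$ cannot be a multiple of both. ∎

**Parametrizations for a Thicket.** Let $\mathbf C$ be obstructed, with thicket $\mathbb F$ of width $k$. Take the base of Proposition 3. For $\mathbf F\in\mathbb F$ and $V\in\mathbf F\setminus\mathbf C$, let $\mathrm{next}_{\mathbf F}(V)$ be the successor of $V$ on a shortest directed path to $\mathbf C$ in $\mathcal G[\mathbf F]$. Define a gadget on $\mathbf F$ by

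$$h^{\mathbf F}_V=\Big(\prod_{V':\ \mathrm{next}_{\mathbf F}(V')=V}\frac1{\varphi(v')}\Big)\cdot\begin{cases}\sigma_V&V\in\mathbf C,\\ \varphi(v)\,\kappa_V&V\in\mathbf F\setminus\mathbf C.\end{cases}$$

These functions are centered because $\alpha$, $\varphi$ and $\alpha\varphi$ are. Each factor $\varphi(v)$ cancels against its reciprocal at the successor of $V$, so

$$\prod_{V\in\mathbf F}h^{\mathbf F}_V=\sigma\prod_{V\in\mathbf F\setminus\mathbf C}\kappa_V.\tag{3}$$

To give a gadget a *weight*, multiply one of its functions by that number. Define

$$\mu(\mathbf C)=1,\qquad\mu(\mathbf F)=-\sum_{\mathbf F'\in\mathbb F,\ \mathbf F'\subsetneq\mathbf F}\mu(\mathbf F')\quad(\mathbf F\ne\mathbf C).\tag{4}$$

Partition $\mathbb F$ into $\mathbb F_1\ni\mathbf C$ and $\mathbb F_2$, each with at most $\lceil k/2\rceil$ large members. Apply Proposition 2 twice, with $r=\lceil k/2\rceil$ and a common $t$. The target model $\mathcal M_1$ uses the gadgets of $\mathbb F_1$ with weights $\mu(\mathbf F)$. The target model $\mathcal M_2$ uses those of $\mathbb F_2$ with weights $-\mu(\mathbf F)$.

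In each collection, a source with $\Delta^i\cap\mathbf C=\emptyset$ copies its target. Any other source copies its target except that one vertex of $\Delta^i\cap\mathbf C$ is reset to its base density. Both collections are positive and respect the discrepancy sets.

**Proposition 4.** *The two collections agree on all studies and disagree on the query.*

*Proof.* By (2) and (3), the two target models satisfy

$$q^{\mathcal M_1}_{\mathbf A}-q^{\mathcal M_2}_{\mathbf A}=t\,\sigma\,q^0_{\mathbf A\setminus\mathbf C}\sum_{\mathbf F\in\mathbb F,\ \mathbf F\subseteq\mathbf A}\mu(\mathbf F).\tag{5}$$

Consider a study $(i,\mathbf Z)$ and put $\mathbf A=\mathbf V\setminus\mathbf Z$. In case (a) of Definition 3, both collections give $q^0_{\mathbf A}$. Otherwise (5) applies to domain $i$. In case (b), its sum is empty. In the remaining case, the hull of $\mathbf C$ in $\mathbf A$ belongs to $\mathbb F\setminus\{\mathbf C\}$. Every member of $\mathbb F$ is $\mathbf C$-rooted, so it lies in $\mathbf A$ exactly when it lies in this hull. The sum then vanishes by (4).

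Since $\mathbf C$ is a c-component of $\mathcal G[\mathbf D]$, it is the only member of $\mathbb F$ contained in $\mathbf D$. Hence $P^*_{\mathbf x}(\cdot,\mathbf w=\mathbf 1)$ equals $B+tN$ in $\mathcal M_1$ and $B$ in $\mathcal M_2$. By Proposition 3, these vectors are not proportional, so their normalizations differ. ∎

### A.3 Theorems and Proofs

**Proof of Theorems 1 and 2.** Apply Proposition 4. Each confounder has $\lceil k/2\rceil+1$ times as many states as its base confounder. The latter has one state if $\mathbf W=\emptyset$ and at most two otherwise. ∎

**Proof of Proposition 1.** Propositions 2 and 3 do not use a third value. On the right side of (3), expand $\kappa_V=1+\alpha(v)r_V$ at every binary $V\in\mathbf F\setminus\mathbf C$. This gives at most $2^{|\mathbf V|}$ products, and we realize each by its own gadget on $\mathbf F$.

A factor $\alpha(v)r_V$ is already centered, so it needs no factor at the successor. A factor $1$ is realized by $\alpha(v)$ at $V$ and $1/\alpha(v)$ at the successor, since $\alpha=\pm1$ on a binary space. Other vertices are treated as before. With the weight of $\mathbf F$ on each of these gadgets, (5) and the rest of the argument are unchanged. ∎

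**Proof of Theorem 3(i).** Suppose that two positive models, indexed by $a=1,2$, agree on the studies. Suppose also that for some $m,\mathbf j$, which we now fix, the distributions $Q^1[Y]$ and $Q^2[Y]$ differ. We show that every independent set $\{s_1,\dots,s_p\}$ has $p\le2d-2$.

Let $U$ be the confounder of $H\leftrightarrow M$. Write $\mathbf l$ for a value of all the $L_x$, and $\ell$ for a value of those with $x\in I(s)$. Define vectors indexed by the states $u$ of $U$:

$$\lambda^a_s(y,h,\ell)(u)=\mathbb E^a\Big[\prod_{V\in\mathbf A_s\setminus\{M\}}P^a(v\mid\mathbf{pa}_V,\mathbf U_V)\ \Big|\ U=u\Big],$$

$$\rho^a(\mathbf l)(u)=P^a(u)\,P^a(m\mid\mathbf l,u).$$

Concatenate them as $\lambda_s=(\lambda^1_s,\lambda^2_s)$ and $\rho=(\rho^1,-\rho^2)$. These lie in a space of dimension at most $2d$. Since $U$ is the only confounder of $M$, agreement on study $s$ gives

$$\langle\lambda_s(y,h,\ell),\rho(\mathbf l)\rangle=0\quad\text{whenever }\mathbf l\text{ extends }\ell.\tag{6}$$

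Summing $\lambda_s^a$ over $\ell$ and then over $h$ gives the constant vector with entries $Q^a[Y](y)\,Q^a[J_s]$. The second factor is positive. The distinct probability vectors $Q^1[Y]$ and $Q^2[Y]$ are linearly independent. Therefore, for every $s$,

$$\xi:=(\mathbf 1,\mathbf 0)\in\operatorname{span}\{\lambda_s(y,h,\ell):y,h,\ell\}.\tag{7}$$

Positivity also gives $\langle\xi,\rho(\mathbf l)\rangle=Q^1[M]>0$ for every $\mathbf l$.

We choose values $\ell_1,\dots,\ell_p$ in turn, and put

$$E_b=\operatorname{span}\{\lambda_{s_c}(y,h,\ell_c):c\le b,\ \text{all }y,h\}.$$

The sets $I(s_c)$ are disjoint, so any choices extend to a common $\mathbf l$. By (6), $E_b$ is orthogonal to $\rho(\mathbf l)$. Hence $\xi\notin E_b$, whatever the choices.

We can arrange that $\dim E_1\ge2$. Consider the functional $\delta(f^1,f^2)=\mathbb E^1f^1(U)-\mathbb E^2f^2(U)$. Since $\delta(\xi)=1$, (7) provides $y,h,\ell_1$ with $\delta(\lambda_{s_1}(y,h,\ell_1))\ne0$. The two halves of $\sum_{y'}\lambda_{s_1}(y',h,\ell_1)$ have means $Q^a[\mathbf A_{s_1}\setminus\{M,Y\}]$. These are marginals of study $s_1$, so they are equal and positive. Thus $E_1$ contains both a vector outside $\ker\delta$ and a nonzero vector inside it.

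Now suppose $\ell_1,\dots,\ell_b$ are chosen, with $b<p$. Since $\xi\notin E_b$, (7) provides $\ell_{b+1}$ with $E_{b+1}\supsetneq E_b$. It follows that $\dim E_p\ge p+1$. As $E_p$ omits $\xi$, we conclude that $p+1\le2d-1$. ∎

**Proof of Theorem 3(ii).** For each edge $e$ of $\Gamma$, assign the function $1-\varphi(l_e)$ to one endpoint and $1+\varphi(l_e)/(n_{L_e}-1)$ to the other. The first vanishes unless $l_e=3$, and the second vanishes when $l_e=3$. Let $\nu_s(\mathbf l)$ be the product of the functions assigned to $s$. For each $\mathbf l$, the set $\{s:\nu_s(\mathbf l)\ne0\}$ is independent, so it has at most $2d-2$ elements.

Put $\omega_s=(1,s,\dots,s^{2d-3})$. Any family of at most $2d-2$ of these vectors is linearly independent. We can therefore choose $R(\mathbf l)\in\mathbb R^{2d-2}$ with $\langle\omega_s,R(\mathbf l)\rangle=1/\varphi(l_s)$ whenever $\nu_s(\mathbf l)\ne0$. Then, for all $s$ and $\mathbf l$,

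$$\nu_s\big(1-\varphi(l_s)\langle\omega_s,R\rangle\big)=0.\tag{8}$$

Split $\omega_s=(\omega^1_s,\omega^2_s)$ and $R=(R^1,R^2)$ into halves of length $d-1$.

Let $U_V$ be the confounder of $H\leftrightarrow V$, uniform on $d$ points. Let $\iota$ indicate that $m=1$ and $\mathbf j=\mathbf 1$. Put $\theta_1=t\varepsilon$ and $\theta_2=0$, and define model $a$ by

$$\begin{aligned}
K_{J_s}&=1+\varepsilon\varphi(j_s)\psi_1(U_{J_s}),\\
K_{L_x}&=1+\varepsilon\varphi(l_x)\big(\psi_1(U_{L_x})+\psi_2(U_{L_x})/\varphi(h)\big),\\
K^a_M&=1+\varepsilon\varphi(m)\textstyle\sum_{g=1}^{d-1}R^a_g(\mathbf l)\psi_g(U_M),\\
K^a_Y&=1+\varepsilon\varphi(y)\,\iota\,\big(\theta_a+\psi_1(U_Y)\big),\\
K^a_H&=1+t\varphi(h)\psi_1(U_Y)\textstyle\sum_s\psi_1(U_{J_s})\Phi^a_s.
\end{aligned}$$

The function $\psi_2$ exists because $d\ge3$. Each $\Phi^a_s$ is a function of $U_M$ and of the $U_{L_x}$ with $x\in I(s)$, to be chosen below.

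In study $s$, the terms of $K^a_H$ with $s'\ne s$ average to zero, because no other factor reads $U_{J_{s'}}$. Using $\varphi(1)=1$, we obtain

$$q^a_{\mathbf A_s}=1+\varphi(y)\,\iota\,\big(\varepsilon\theta_a+t\varepsilon^2\,\Lambda^a_s(\Phi^a_s)\big),$$

where $\Lambda_s^a$ is the linear map

$$\Lambda^a_s(\Phi)=\varphi(h)\,\mathbb E\Big[\Phi\,K^a_M\prod_{x\in I(s)}K_{L_x}\Big]\Big|_{m=1}.$$

Take a nonempty $I\subseteq I(s)$ and some $x_0\in I$. The map $\Lambda_s^a$ sends $\psi_2(U_{L_{x_0}})\prod_{x\in I\setminus\{x_0\}}\psi_1(U_{L_x})$ to $\varepsilon^{|I|}\prod_{x\in I}\varphi(l_x)$. Multiplying this argument by $\psi_g(U_M)$ multiplies the image by $\varepsilon R^a_g$.

Both $\nu_s-1$ and $\nu_s\varphi(l_s)$ are linear combinations of products $\prod_{x\in I}\varphi(l_x)$ with $I\ne\emptyset$. We can therefore choose $\Phi^1_s,\Phi^2_s$ so that

$$\Lambda^1_s(\Phi^1_s)=\nu_s-1-\nu_s\varphi(l_s)\langle\omega^1_s,R^1\rangle,\qquad\Lambda^2_s(\Phi^2_s)=\nu_s\varphi(l_s)\langle\omega^2_s,R^2\rangle.$$

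Choose a small $\varepsilon>0$, then the $\Phi_s^a$, and then a small $t>0$. All the kernels are then strictly positive densities. By (8),

$$q^1_{\mathbf A_s}-q^2_{\mathbf A_s}=t\varepsilon^2\varphi(y)\,\iota\,\nu_s\big(1-\varphi(l_s)\langle\omega_s,R\rangle\big)=0.$$

The models thus agree on every study. They disagree on the query, since $q^1_{\{Y\}}-q^2_{\{Y\}}=t\varepsilon^2\varphi(y)\,\iota$. ∎

### A.4 Runtime Analysis

Let $v=|\mathbf V|$. Line 1 makes $O(v^2)$ d-separation tests, each in time $O(v^2)$.

To compute a hull, alternately restrict the current set to the ancestors of $\mathbf C$ and to the c-component containing $\mathbf C$. Neither step removes a vertex of a $\mathbf C$-rooted subset, and a fixed point is $\mathbf C$-rooted. The process therefore reaches the hull, in $O(v)$ rounds of cost $O(v^2)$.

There are at most $vz$ hulls, and duplicates can be removed by radix sorting. The total time is $O(v^4(z+1))$.
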